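\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{A short proof of the minimum effort theorem\\ for contracting network systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ofir, Bullo, and Margaliot showed that matrix balancing yields the cheapest local gains satisfying a spectral sufficient condition for contraction of a network. Their theorem assumes that a Metzler matrix bounding the Jacobian is irreducible, and is non-negative after a shift by the required rate. We give a short, self-contained proof. Optimality and uniqueness both follow from differentiating one weighted sum of logarithms along a trajectory. The proof needs neither the Perron--Frobenius theorem nor any convexity or uniqueness property of the balancing problem.
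\end{abstract}

\section{Introduction}
A large network is often controlled by placing a feedback gain at each node. Gains are costly, so one would like to meet a stability specification at the lowest total price. Contraction is a natural specification for nonlinear networks, since it forces any two trajectories to approach each other exponentially~\cite{LS,AS}.

Ofir, Bullo, and Margaliot~\cite[Thm.~4]{OBM}, building on work of Ma, Liu, and Olshevsky~\cite{MLO}, bound the Jacobian of the network by a constant Metzler matrix~$\hat J$. They assume that~$\hat J$ is irreducible and that~$\hat J+\eta I\ge0$, where~$\eta$ is the required rate. They then show that the cheapest gains moving the spectral abscissa of~$\hat J$ to~$-\eta$ are obtained by matrix balancing, and that these gains make the network contracting.

Their proof of optimality has several stages. The Perron--Frobenius theorem turns the spectral constraint into a vector inequality. Eliminating the gains leaves a minimization over scalings, which is shown to be convex in logarithmic coordinates. Uniqueness then requires a second-derivative computation and a connectivity argument. Contraction is deduced separately, from three theorems of Str\"om~\cite{Strom} and the theory of monotonic norms.

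The contribution of this note is a proof that replaces all the stages of the optimality argument by one computation. Given any other positive gains that cost no more than the balanced ones, we write down a function that grows at least linearly along a trajectory of the shifted comparison system. Such gains therefore miss the required rate. The rest of the proof consists of the existence of a balancing and a triangle inequality, and both are included in full.

The argument draws on earlier ideas. For equal weights, the link between optimal diagonal perturbations and balancing, including uniqueness, goes back to Johnson \emph{et al.}~\cite{JSOD}. The spectral abscissa of a Metzler matrix is convex in the diagonal~\cite{Cohen,Friedland}, and the equality case in~\cite{Friedland} offers another route to uniqueness. Proving instability by means of an increasing function is Chetaev's method. Mierczy\'nski~\cite{Mier} used the product of the coordinates in this way to bound growth rates of positive systems, and notes a discrete-time precedent due to Bena\"im and Schreiber. Our estimate is also a continuous-time relative of the Friedland--Karlin inequality~\cite{FK}, see Remark~\ref{rem:fk}. What we add is a choice of weights for the logarithms that depends on the competing gains. It gives optimality and uniqueness at once, with no eigenvector to find and no equality case to trace through the graph.

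Our notation is as follows. Inequalities between vectors or matrices are entrywise, $\one$ is the all-ones vector, and~$\alpha(A)$ is the largest real part of an eigenvalue of~$A$. A matrix is Metzler if its off-diagonal entries are non-negative. It is irreducible if the directed graph of its non-zero off-diagonal entries is strongly connected. The matrix measure induced by a norm is~$\mu(A):=\lim_{h\downarrow0}(\|I+hA\|-1)/h$. We use three textbook facts: $\mu(A+cI)=\mu(A)+c$; $\alpha(A)\le\mu(A)$; and~$e^{At}$ grows at most polynomially in~$t$ when~$\alpha(A)\le0$.

\section{Problem formulation}
As in~\cite{OBM}, the network consists of~$m\ge2$ subsystems
\begin{equation}\label{eq:net}
 \dot x^i=f^i(t,x)-u_i x^i,\qquad i=1,\dots,m.
\end{equation}
Here~$f^i$ is continuously differentiable, $x^i$ lies in a convex set~$\Omega^i\subseteq\R^{n_i}$, and~$x$ stacks the~$x^i$ and lies in~$\Omega:=\Omega^1\times\dots\times\Omega^m$. For constant gains~$u=v$, the Jacobian~$J(t,x,v)$ has blocks
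\[
 J^{ii}=\frac{\partial f^i}{\partial x^i}-v_iI,\qquad
 J^{ij}=\frac{\partial f^i}{\partial x^j}\quad(i\ne j).
\]
The gains~$v$ make the network \emph{contracting with rate}~$\eta>0$ if the measure induced by some norm satisfies
\begin{equation}\label{eq:contr}
 \mu(J(t,x,v))\le-\eta\quad\text{for all }t\ge0,\ x\in\Omega.
\end{equation}
As in~\cite{OBM}, choosing this norm is part of the design.

Fix a norm~$|\cdot|_i$ on each~$\R^{n_i}$. Write~$\mu_i$ for its measure, and~$\|\cdot\|_{ij}$ for the operator norm from~$|\cdot|_j$ to~$|\cdot|_i$. Define the Metzler matrix~$\hat J\in\R^{m\times m}$ by
\begin{equation}\label{eq:Jhat}
 \hat J_{ii}:=\sup_{t,x}\mu_i\Big(\frac{\partial f^i}{\partial x^i}\Big),\qquad
 \hat J_{ij}:=\sup_{t,x}\Big\|\frac{\partial f^i}{\partial x^j}\Big\|_{ij}
\end{equation}
for~$i\ne j$, where all suprema are assumed finite. Given prices~$w\in\R^m_{>0}$, the design problem is
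\begin{equation}\label{eq:opt}
 \min_{v\in\R^m_{>0}} w^Tv\quad\text{s.t.}\quad
 \alpha(\hat J-\diag(v))\le-\eta .
\end{equation}

Section~\ref{sec:pre} recalls two known lemmas. Section~\ref{sec:main} contains the new argument and the proof of the theorem. Section~\ref{sec:app} applies the same computation to time-varying gains in positive linear networks.

\section{Preliminaries}\label{sec:pre}
\subsection{A bound for block matrices}
The next lemma is a weighted max-norm case of the bound of Str\"om~\cite{Strom}, which underlies hierarchical contraction~\cite{RBS}. This case has a direct proof.

\begin{Lemma}\label{lem:block}
Let~$P\in\R^{m\times m}$ be Metzler, and suppose that~$Pd=\lambda d$ with~$d\in\R^m_{>0}$. Let~$\mu$ be the measure induced by
\begin{equation}\label{eq:norm}
 |y|:=\max_i |y^i|_i/d_i .
\end{equation}
If the blocks of a matrix~$A$ satisfy~$\mu_i(A^{ii})\le p_{ii}$ for all~$i$, and~$\|A^{ij}\|_{ij}\le p_{ij}$ for all~$i\ne j$, then~$\mu(A)\le\lambda$. Moreover,~$\alpha(P)=\lambda$.
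\end{Lemma}
\begin{proof}
If~$|y|\le1$ then~$|y^j|_j\le d_j$ for all~$j$. Hence, for~$h>0$,
\begin{align*}
 \frac{|(y+hAy)^i|_i}{d_i}
 &\le\|I+hA^{ii}\|_{ii}+h\sum_{j\ne i}p_{ij}\frac{d_j}{d_i}\\
 &\le1+h\frac{(Pd)_i}{d_i}+o(h)=1+h\lambda+o(h),
\end{align*}
where the~$o(h)$ term does not depend on~$y$. Thus~$\mu(A)\le\lambda$. Taking~$A=P$ with scalar blocks gives~$\alpha(P)\le\lambda$, and~$\lambda$ is an eigenvalue of~$P$.
\end{proof}

\subsection{Matrix balancing}
A matrix~$B$ is \emph{balanced} if~$B\one=B^T\one$. This property does not depend on the diagonal of~$B$. It implies that
\begin{equation}\label{eq:cancel}
 \sum_{i,j}b_{ij}(q_j-q_i)=0\quad\text{for every }q\in\R^m.
\end{equation}
We say that~$d\in\R^m_{>0}$ \emph{balances}~$A$ if~$\diag(d)^{-1}A\diag(d)$ is balanced. From the classical theory~\cite{Osborne,EHRS} we need existence only. The usual proof is in the appendix.

\begin{Lemma}\label{lem:bal}
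Every irreducible Metzler matrix is balanced by some~$d\in\R^m_{>0}$.
\end{Lemma}

\section{Main results}\label{sec:main}
The following proposition is the key step. Its proof rests on the inequality~$\ln s\le s-1$, which is strict for~$s\ne1$.

\begin{Proposition}\label{prop:key}
Let~$M\in\R^{m\times m}$ be non-negative with no zero row, and let~$w\in\R^m_{>0}$. Suppose that~$d$ balances~$\diag(w)M$, and let~$v_i^*:=(Md)_i/d_i>0$. If~$v\in\R^m_{>0}$ satisfies~$v\ne v^*$ and~$w^Tv\le w^Tv^*$, then~$\alpha(M-\diag(v))>0$.
\end{Proposition}
\begin{proof}
The numbers~$b_{ij}:=w_iM_{ij}d_j/d_i\ge0$ form a balanced matrix with row sums~$w_iv_i^*$. Let~$z(t):=e^{(M-\diag(v))t}d$. For~$c:=\max_iv_i$ we have~$M-\diag(v)+cI\ge0$, so the exponential series gives~$z(t)\ge e^{-ct}d>0$ for~$t\ge0$. The ratios~$r_i:=z_i/d_i$ satisfy~$r_i(0)=1$ and
\begin{equation}\label{eq:r}
 w_i\frac{\dot r_i}{r_i}=\sum_jb_{ij}\frac{r_j}{r_i}-w_iv_i .
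\end{equation}
Define
\[
 \theta_i:=\frac{v_i^*}{v_i},\qquad \Phi(t):=\sum_iw_i\theta_i\ln r_i(t).
\]
Since~$\theta_iw_iv_i=w_iv_i^*=\sum_jb_{ij}$, Eqs.~\eqref{eq:r} and~\eqref{eq:cancel} give
\begin{align*}
 \dot\Phi&=\sum_{i,j}b_{ij}\Big(\theta_i\frac{r_j}{r_i}-1\Big)\\
 &\ge\sum_{i,j}b_{ij}\big(\ln\theta_i+\ln r_j-\ln r_i\big)\\
 &=\sum_iw_iv_i^*\ln\theta_i=:\gamma .
\end{align*}
Now~$\ln\theta_i\ge1-1/\theta_i$, strictly for at least one~$i$, so
\[
 \gamma>\sum_iw_iv_i^*\Big(1-\frac{v_i}{v_i^*}\Big)=w^Tv^*-w^Tv\ge0 .
\]
Thus~$\Phi(t)\ge\gamma t$ with~$\gamma>0$, and therefore
\[
 \max_ir_i(t)\ge\exp\Big(\frac{\gamma t}{\sum_iw_i\theta_i}\Big).
\]
So~$z$ grows exponentially, and~$\alpha(M-\diag(v))>0$.
\end{proof}

We can now prove~\cite[Thm.~4]{OBM}.

\begin{Theorem}\label{thm:main}
Suppose that the matrix~$\hat J$ in~\eqref{eq:Jhat} is irreducible. Let~$w\in\R^m_{>0}$, and let~$\eta>0$ satisfy~$\hat J+\eta I\ge0$. Then some~$d\in\R^m_{>0}$ balances~$\diag(w)\hat J$. For every such~$d$,
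\[
 v^*:=\diag(d)^{-1}\hat Jd+\eta\one
\]
is the unique solution of~\eqref{eq:opt}. The gains~$v^*$ also satisfy the contraction condition~\eqref{eq:contr} in the norm~\eqref{eq:norm}.
\end{Theorem}
\begin{proof}
Lemma~\ref{lem:bal} provides~$d$. The matrix~$M:=\hat J+\eta I$ is non-negative, and by irreducibility it has no zero row. Also, $d$ balances~$\diag(w)M$, and~$v_i^*=(Md)_i/d_i>0$.

The Metzler matrix~$P:=\hat J-\diag(v^*)$ satisfies~$Pd=-\eta d$. By~\eqref{eq:Jhat}, it bounds the blocks of~$J(t,x,v^*)$ as required in Lemma~\ref{lem:block}, for all~$t$ and~$x$. That lemma gives both~\eqref{eq:contr} and~$\alpha(P)=-\eta$. In particular,~$v^*$ is feasible for~\eqref{eq:opt}.

If~$v\in\R^m_{>0}$, $v\ne v^*$, and~$w^Tv\le w^Tv^*$, then Prop.~\ref{prop:key} gives~$\alpha(\hat J-\diag(v))>-\eta$. So~$v$ is not feasible.
\end{proof}

The standing assumption~$m\ge2$ loses nothing. For~$m=1$ the conclusion is immediate when~$\hat J+\eta>0$, while for~$\hat J+\eta=0$ problem~\eqref{eq:opt} has no minimizer.

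A shift of the diagonal also recovers the general stabilization theorem~\cite[Thm.~3]{OBM}, which has no sign restriction on the diagonal or on the gains.

\begin{Corollary}
Let~$A\in\R^{m\times m}$, $m\ge2$, be Metzler and irreducible, and let~$w\in\R^m_{>0}$ and~$\lambda\in\R$. Suppose that~$d$ balances~$\diag(w)A$, and let~$\ell^*:=\diag(d)^{-1}Ad-\lambda\one$. Then:
\begin{enumerate}
\item $A-\diag(\ell^*)$ has spectral abscissa~$\lambda$, with eigenvector~$d$;
\item $\ell^*$ is the unique minimizer of~$w^T\ell$ over all~$\ell\in\R^m$ such that~$\alpha(A-\diag(\ell))\le\lambda$;
\item if~$A-\lambda I\ge0$ then~$\ell^*\in\R^m_{>0}$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Statement~1) follows from Lemma~\ref{lem:block}. Statement~3) holds because~$A-\lambda I$ has no zero row. For~2), let~$\ell\ne\ell^*$ satisfy~$w^T\ell\le w^T\ell^*$. Choose~$c$ so large that~$M:=A+(c-\lambda)I$ is non-negative and~$v:=\ell+c\one$ is positive. Prop.~\ref{prop:key} applies with~$v^*=\ell^*+c\one$, and gives~$\alpha(A-\diag(\ell))>\lambda$.
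\end{proof}

\begin{Remark}\label{rem:fk}
The factors~$\theta_i$ in~$\Phi$ are what deliver uniqueness. Without them the computation gives~$\dot\Phi\ge w^T(v^*-v)$, which does not rule out ties. The constant~$\gamma$ is familiar from Perron--Frobenius theory. For irreducible~$M$, the Friedland--Karlin inequality~\cite{FK} implies that the spectral radius of~$\diag(v)^{-1}M$ is at least~$\exp(\gamma/w^Tv^*)$. The proof above does not use this inequality, nor the passage from a spectral radius to a spectral abscissa that it would require.
\end{Remark}

\begin{Example}
Suppose that the only non-zero entries of~$M=\hat J+\eta I$ are~$M_{i,i+1}=a_i>0$, with indices taken modulo~$m$. Balancing makes every~$b_{i,i+1}$ equal to~$\beta:=(\prod_iw_ia_i)^{1/m}$, so~$v_i^*=\beta/w_i$. The characteristic polynomial of~$M-\diag(v)$ is~$\prod_i(s+v_i)-\prod_ia_i$. Hence~$v\in\R^m_{>0}$ is feasible exactly when~$\prod_iv_i\ge\prod_ia_i$. Since~$\gamma=\beta\ln\prod_i(a_i/v_i)$, the test~$\gamma>0$ detects every infeasible~$v$. For this network, the optimality of~$v^*$ is the arithmetic--geometric mean inequality.
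\end{Example}

\section{An application}\label{sec:app}
Because the proof follows a trajectory, it adapts to gains that vary with time. Consider scalar subsystems with~$\Omega=\R^m$ and linear dynamics
\begin{equation}\label{eq:lin}
 \dot x=(A-\diag(u(t)))x,
\end{equation}
where~$A$ is Metzler, so that~$\hat J=A$. By Thm.~\ref{thm:main}, the constant gains~$v^*$ achieve the decay rate~$\eta$. The next result shows that varying the gains cannot lower the average cost of this rate.

\begin{Proposition}
Let~$\hat J=A$, $w$, and~$\eta$ satisfy the assumptions of Thm.~\ref{thm:main}, and let~$u:[0,\infty)\to\R^m$ be continuous. Suppose that~\eqref{eq:lin} has a solution with~$x(0)\in\R^m_{>0}$ for which~$e^{\eta t}x(t)$ is bounded. Then
\[
 \liminf_{T\to\infty}\frac1T\int_0^Tw^Tu(t)\,dt\ge w^Tv^* .
\]
\end{Proposition}
\begin{proof}
While~$x$ is positive we have~$\dot x_i\ge(a_{ii}-u_i)x_i$, so no coordinate reaches zero in finite time. Define~$b_{ij}$ as before, with~$M=A+\eta I$. The functions~$r_i:=e^{\eta t}x_i/d_i$ satisfy~\eqref{eq:r} with~$u(t)$ in place of~$v$. Hence
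\begin{align*}
 \frac{d}{dt}\sum_iw_i\ln r_i
 &=\sum_{i,j}b_{ij}\Big(\frac{r_j}{r_i}-1\Big)+w^T(v^*-u)\\
 &\ge w^T(v^*-u),
\end{align*}
by~$s-1\ge\ln s$ and~\eqref{eq:cancel}. The sum~$\sum_iw_i\ln r_i$ is bounded above. Integrating over~$[0,T]$ and dividing by~$T$ gives the claim.
\end{proof}

\section{Conclusion}
Under the assumptions of~\cite{OBM}, a balancing vector~$d$ provides a certificate for each half of the minimum effort theorem. The norm~$\max_i|y^i|_i/d_i$ shows that the gains~$v^*$ achieve contraction. The function~$\sum_iw_i(v_i^*/v_i)\ln(z_i/d_i)$ shows that any other positive gains~$v$ of no greater cost violate the spectral constraint.

Irreducibility was used only to obtain~$d$ and to exclude zero rows. It would be interesting to know whether similar certificates give useful lower bounds on the control effort when the bound~$\hat J$ is conservative.

\subsection*{Appendix: Proof of Lemma~\ref{lem:bal}}
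Let~$A$ be Metzler and irreducible. Its diagonal plays no role, so we may assume that~$A\ge0$. Define
\[
 g(d):=\sum_{i,j}a_{ij}\frac{d_j}{d_i},\qquad
 \kappa:=\frac{g(\one)}{\min\{a_{ij}:a_{ij}>0\}}\ge1,
\]
and let~$K:=\{d\in\R^m_{>0}:d_1=1,\ g(d)\le g(\one)\}$. If~$d\in K$ and~$a_{ij}>0$, then~$d_j\le\kappa d_i$. Following paths from node~$1$ to node~$j$ and from~$j$ to~$1$ gives~$\kappa^{1-m}\le d_j\le\kappa^{m-1}$. So~$K$ is compact, and it contains~$\one$. Let~$d$ minimize~$g$ on~$K$. Since~$g$ is unchanged when its argument is multiplied by a positive scalar, $d$ minimizes~$g$ on all of~$\R^m_{>0}$. Therefore, for every~$k$,
\[
 0=d_k\frac{\partial g}{\partial d_k}(d)
 =\sum_ia_{ik}\frac{d_k}{d_i}-\sum_ja_{kj}\frac{d_j}{d_k},
\]
which says that~$d$ balances~$A$.\hfill$\square$

\end{document}
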